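\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\omega}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{\bf A Cube-Root Law for the Worst-Case Frequency Nadir in Lossless Networks of Swing Equations with Large Inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how far the frequency of a generator in a lossless network can fall under bounded power imbalances, when synchronism may be lost. The improved and the conventional swing equation are treated together. First, we study heterogeneous machines that can each carry their own imbalance and that start within the single-machine frequency range. Given enough inertia, and voltages that are constant or rise slowly enough, we prove an explicit frequency bound for every topology and all initial angles. Second, we study networks of at most $n$ identical machines, $n\ge7$, with inertia $M$, damping $A$ and line capacity at most $\Gamma$ per machine. The worst nadir reachable from synchronous operation lies below that of an isolated machine by an amount of exact order $(\Gamma^2\ln^2 n/(MA))^{1/3}$. This holds for constant voltages, moderate imbalances, and $M$ above a threshold proportional to $\ln^2 n$.
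\end{abstract}

\section{Introduction}
Loads and renewable sources in a microgrid vary in ways that are hard to predict, and often only a bound on the power imbalance at each bus is known. One then needs to know how far any frequency can move. The answer also decides whether the usual model applies, because the conventional swing equation is obtained by assuming that every rotor stays near nominal speed. See \cite{Caliskan} for a critical discussion of this model.

The improved swing equation of Zhou and Ohsawa \cite{Zhou} avoids that assumption. Monshizadeh, De Persis, Monshizadeh and van der Schaft \cite{Source} stressed that a proof of frequency regulation should not presuppose nominal frequency, and gave a nonlinear analysis of the improved model for one machine. In particular, they found the speed at which a loaded machine settles and showed that its frequency can collapse. Multi-machine systems were left for future work, and local stability of networks was later proved in \cite{ICI}. This leaves a global question. Do the network equations themselves keep all speeds near the single-machine range, even when the angles slip?

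Several kinds of frequency estimates are available for the conventional model. The nadir has been computed for linearized power flows \cite{Paganini,Jiang}. The distance from an aggregate frequency has been bounded in strongly connected networks \cite{Liu}. Closest to our question, Lee, Aolaritei, Vu and Turitsyn \cite{Lee} certify frequency limits for nonlinear networks under magnitude-bounded disturbances, by a small-gain argument that also keeps the machines synchronized. For arbitrary angles one can replace each sine by $\pm1$. The resulting bound charges the full line capacity to every machine and does not improve with inertia.

In this paper, we determine the order of the worst case for large inertia. Let $s$ be the largest frequency drop of an isolated machine. For identical machines, under the conditions on imbalance and inertia in Theorem~\ref{th:law}, the largest drop $\mathcal R_n$ over all networks of at most $n$ machines satisfies
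\[
\mathcal R_n-s\;\asymp\;\Big(\frac{\Gamma^2\ln^2 n}{MA}\Big)^{1/3}
\]
in both models, with absolute constants. Thus the network can drag a machine beyond the range that its own load allows. The excess decays only like $M^{-1/3}$, but the inertia needed to contain it grows only like $\ln^2 n$. We know of no earlier version of either half of this estimate.

The upper bound uses an exponential moment of the speeds, corrected by one term for each line. Corrections of this kind are the first step of averaging for rotor chains, and exponential Lyapunov functions of corrected momenta also occur there \cite{CEW,CP}. Our correction is a divided difference, so it stays regular when neighboring speeds coincide. The lower bound uses locking between frequency \emph{differences}, which is known as triplet locking and has been observed in the Kuramoto model with inertia \cite{Triplet}. We stack about $\ln n$ such resonances, with estimates that are uniform in their number, and reach the resulting motion from equilibrium.

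Section II introduces the models. Section III treats the first scenario, an arbitrary network of heterogeneous machines. Section IV treats the second, the worst network of identical machines. Two analytical examples follow in Section V.

\section{Conventional and Improved Swing Equations in a Network}
Consider machines with moments of inertia $J_i>0$, damping-torque coefficients $D_i>0$, speeds $\w_i$, and angles $\delta_i$ relative to a frame rotating at the nominal speed $\w^*$. They are joined by a connected network of lossless lines with capacities $\gamma_{ij}=\gamma_{ji}\ge0$. The improved model is \cite{Source,ICI}
\[
J_i\w_i\dot\w_i+D_i\w_i(\w_i-\w^*)=P_i(t)-\sum_j\gamma_{ij}\sin(\delta_i-\delta_j),\qquad \w_i>0,
\]
where $P_i$ is the mechanical power minus the local load. Put $x_i=\w_i-\w^*$, $M_i=J_i\w^*$ and $A_i=D_i\w^*$. Then
\begin{equation}\label{model}
\dot\delta_i=x_i,\qquad (1+\chi x_i)(M_i\dot x_i+A_ix_i)=P_i(t)-\sum_j\gamma_{ij}\sin(\delta_i-\delta_j),
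\end{equation}
with $\chi=1/\w^*$. The conventional model is \eqref{model} with $\chi=0$. All results below cover both values of $\chi$. A solution of the improved model ends if some $\w_i$ reaches zero, in which case we say that the machine \emph{stalls}.

Suppose that $|P_i|\le bA_i$ and $4\chi b<1$. An isolated machine under the largest admissible load has the stable equilibrium $x_i=-s$, where
\begin{equation}\label{s}
s=\frac{2b}{1+\sqrt{1-4\chi b}},\qquad s(1-\chi s)=b,\qquad 1-2\chi s=\sqrt{1-4\chi b}.
\end{equation}
Note that $b\le s\le 2b$. For the improved model, $4\chi b<1$ is the existence condition of \cite{Source}, and $\w^*-s$ is the equilibrium called $\bar\w_s$ there. By scalar comparison, $s$ is the supremum of the frequency drop of an isolated machine started at nominal speed.

\section{Generators Connected through an Arbitrary Network}
In this scenario the machines may differ, and the capacities may vary with the voltages.

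\begin{assumption}\label{as}
The $P_i$ are measurable and the $\gamma_{ij}$ are locally absolutely continuous in time. There are constants $a,\beta>0$ and $b,\nu\ge0$ with $4\chi b<1$ such that, for all $i,j$ and almost all $t$,
\[
|P_i|\le bA_i,\qquad bA_i+\sum_j\gamma_{ij}\le aM_i,\qquad A_i\ge\beta M_i,\qquad \dot\gamma_{ij}\le\nu\gamma_{ij}.
\]
\end{assumption}

For constant voltages, $\nu=0$. We write
\[
\bar M=\frac1\beta\sum_iA_i\ \ge\ \sum_iM_i,\qquad
W(L)=\max\Big\{\Big(\frac{a^2L^2}{\beta}\Big)^{1/3},\ \Big(\frac{a\nu L}{\beta}\Big)^{1/2}\Big\}.
\]

\subsection{An Exponential Storage Function}
We first suppose that all speeds lie in a given window. This hypothesis is removed in Theorem~\ref{th:upper}.

\begin{proposition}\label{pr:window}
Let Assumption~\ref{as} hold. Fix a machine $o$, a number $L\ge\ln(36\bar M/M_o)$, and $W=W(L)$. Let $r\ge\max\{s,5W\}$ satisfy $\chi r\le\frac12$. If a solution of \eqref{model} has $|x_i(0)|\le s$ and $|x_i(t)|\le r$ for all $i$ and all $t\in[0,T]$, then
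\[
|x_o(t)|\le b_r+5W\quad\text{on }[0,T],\qquad\text{where } b_r=\frac{b}{1-\chi r}.
\]
\end{proposition}

\begin{proof}
Put $\mu_i=1+\chi x_i$. Then $\frac12\le\mu_i\le\frac32$ and $|P_i|\le\mu_iA_ib_r$. Also $s\le b_r$ by \eqref{s}. From \eqref{model} we have $|M_i\dot x_i+A_ix_i|\le2aM_i$. Since $A_i|x_i(0)|\le2bA_i\le2aM_i$, scalar comparison gives
\begin{equation}\label{crude}
A_i|x_i|\le2aM_i,\qquad |\dot x_i|\le4a.
\end{equation}
Let $\lambda=L/(2W)$. If $a\lambda^2>1$, then $W^3\ge(a/\beta)aL^2>4W^2a/\beta$. In that case \eqref{crude} gives $|x_o|\le2a/\beta<W$, and we are done. So assume $a\lambda^2\le1$. Since $L\ge1$ and $5W\le r$, we also have $\chi/\lambda\le\frac15$.

Define
\[
h(x,y)=\lambda\int_0^1e^{\lambda(\sigma x+(1-\sigma)y)}\,d\sigma .
\]
This function and its first partial derivatives are positive, and
\begin{equation}\label{h}
(x-y)h=e^{\lambda x}-e^{\lambda y},\qquad h\le\tfrac\lambda2(e^{\lambda x}+e^{\lambda y}),\qquad h_x+h_y=\lambda h.
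\end{equation}
Consider the storage function
\[
V=\sum_iM_i\Big(\mu_i-\frac\chi\lambda\Big)e^{\lambda x_i}+U,\qquad
U=\lambda\sum_{i<j}\gamma_{ij}\,h(x_i,x_j)\big(1-\cos(\delta_i-\delta_j)\big),
\]
and put $Z=\sum_iM_ie^{\lambda x_i}$. By \eqref{h}, $0\le U\le a\lambda^2Z$. Hence
\begin{equation}\label{VZ}
Z/4\le V\le3Z.
\end{equation}
The derivative of the first sum in $V$ is
\[
\lambda\sum_ie^{\lambda x_i}\mu_iM_i\dot x_i
=\lambda\sum_ie^{\lambda x_i}(P_i-\mu_iA_ix_i)
-\lambda\sum_{i<j}\gamma_{ij}(e^{\lambda x_i}-e^{\lambda x_j})\sin(\delta_i-\delta_j).
\]
By the first identity in \eqref{h}, differentiating the cosines in $U$ cancels the last sum exactly. By \eqref{crude} and the last identity in \eqref{h}, the other terms of $\dot U$ add up to at most $(4a\lambda+\nu)U$. Since $M_i\le2\mu_iA_i/\beta$, we obtain
\[
\dot V\le\lambda\sum_i\mu_iA_ie^{\lambda x_i}\Big(b_r+\frac{2a\lambda(4a\lambda+\nu)}{\beta}-x_i\Big)
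\le\lambda\sum_i\mu_iA_ie^{\lambda x_i}(\hat x-x_i),
\]
where $\hat x=b_r+3W$. Convexity gives $\lambda e^{\lambda x}(\hat x-x)\le e^{\lambda\hat x}-e^{\lambda x}$. Therefore
\[
\dot V\le\frac\beta2\big(3\bar Me^{\lambda\hat x}-Z\big)\le\frac\beta6\big(9\bar Me^{\lambda\hat x}-V\big).
\]
As $V(0)\le3\bar Me^{\lambda\hat x}$, it follows that $V\le9\bar Me^{\lambda\hat x}$ on $[0,T]$. Now \eqref{VZ} yields $M_oe^{\lambda x_o}\le36\bar Me^{\lambda\hat x}$, and so $x_o\le\hat x+L/\lambda=b_r+5W$.

For the lower bound, change the signs of $\delta$, $x$, $P$ and $\chi$ in \eqref{model}, keeping $s$ and $b_r$. This leaves each $\mu_i$ unchanged, and \eqref{VZ} needs only $|\chi|/\lambda\le\frac15$. The same argument therefore applies.
\end{proof}

\begin{remark}
In \cite{Source} the power balance is multiplied by the output $(\w-\w^*)/\w$, which produces a shifted kinetic energy. Here it is multiplied by $e^{\lambda(\w-\w^*)}$, which singles out the extreme machine at the cost $L/\lambda$. For constant voltages the lines shift the bound by only $O(a^2\lambda^2/\beta)$. Balancing these two terms gives the cube root.
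\end{remark}

\subsection{Bound on the Frequency}
\begin{theorem}\label{th:upper}
Let Assumption~\ref{as} hold, and set
\[
L=\ln\frac{36\bar M}{\min_iM_i},\qquad r_0=s+\frac{5W(L)}{\sqrt{1-4\chi b}}.
\]
Assume that $\chi r_0<\frac12$. Then every solution of \eqref{model} with $|\w_i(0)-\w^*|\le s$ for all $i$, and with arbitrary initial angles, exists for all $t\ge0$ and satisfies
\[
|\w_i(t)-\w^*|\le r_0\qquad\text{for all $i$ and all $t\ge0$.}
\]
In particular, no machine of the improved model stalls.
\end{theorem}

\begin{proof}
Take $r>r_0$ with $\chi r\le\frac12$. By \eqref{s},
\[
r-b_r=(r-s)\Big(1-\frac{\chi s}{1-\chi r}\Big)\ge(r-s)\sqrt{1-4\chi b}>5W(L).
\]
If $T$ were the first time at which some $|x_o|$ equals $r$, Proposition~\ref{pr:window} would give $|x_o(T)|<r$. Hence there is no such time. The speeds stay bounded and $1+\chi x_i\ge\frac12$, so the solution is global. Letting $r\downarrow r_0$ completes the proof.
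\end{proof}

\begin{remark}
With $\gamma_{ij}=V_iV_j/X_{ij}$, the condition on $\dot\gamma_{ij}$ holds if the voltage magnitudes satisfy $\dot V_i\le\nu V_i/2$, whatever dynamics generate them. If all inertias are multiplied by a large factor, the first entry of $W(L)$ tends to zero. The second entry, which is due to the voltages, does not.
\end{remark}

\subsection{Networks of Polynomial Growth}
From now on the machines are identical and the capacities are constant:
\begin{equation}\label{class}
M_i=M,\qquad A_i=A,\qquad \sum_j\gamma_{ij}\le\Gamma,\qquad |P_i(t)|\le p=bA.
\end{equation}
We take $\beta=A/M$. For $n$ machines, Theorem~\ref{th:upper} then has $L=\ln(36n)$. On lattice-like networks even this dependence on the size disappears.

\begin{corollary}
Fix $A,\Gamma,p$ with $4\chi b<1$, a number $C_0\ge1$ and an integer $d\ge1$. Consider networks \eqref{class} in which every ball of graph radius $m$ contains at most $C_0(m+1)^d$ machines. As $M\to\infty$, all solutions with $\max_i|x_i(0)|\le s$ satisfy
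\[
\sup_{i,\,t\ge0}|x_i(t)|\le s+O\big(M^{-1/3}(\ln M)^{2/3}\big),
\]
uniformly over these networks, whatever their size.
\end{corollary}

\begin{proof}
Fix a machine $o$ and $\kappa\in(0,1)$. Multiply the $i$th power balance by $\pi_i=(1-\kappa)^{\operatorname{dist}(o,i)}$. For neighbors, $0\le\pi_i-\min(\pi_i,\pi_j)\le\kappa\pi_i$. The same trajectory therefore solves \eqref{model} with data $\pi_iM$, $\pi_iA$, $\min(\pi_i,\pi_j)\gamma_{ij}$, once the leftover line terms are moved into the inputs. Assumption~\ref{as} holds for small $\kappa$, with $b$ replaced by $b+\kappa\Gamma/A$ and with $a=(2\Gamma+p)/M$. For these data,
\[
\frac{\bar M}{M_o}=\sum_i\pi_i\le\kappa\sum_{m\ge0}(1-\kappa)^mC_0(m+1)^d\le C_0\,d!\,\kappa^{-d}.
\]
So Proposition~\ref{pr:window} applies to each $o$ with $L=\ln(36C_0\,d!\,\kappa^{-d})$, and the proof of Theorem~\ref{th:upper} goes through. The change in $b$ increases $s$ by $O(\kappa)$. Take $\kappa$ proportional to $1/M$.
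\end{proof}

\section{Identical Generators Connected through the Worst Network}
In this scenario the system starts at the synchronous equilibrium $\delta=0$, $x=0$. Let $\mathcal R_n$ be the supremum of $\w^*-\w_i(t)$ over all networks of at most $n$ machines and all inputs satisfying \eqref{class}, over all machines $i$, and over all times at which the solution exists.

\subsection{The Cube-Root Law}
\begin{theorem}\label{th:law}
There are absolute constants $c_*,C_*>0$ with the following property. Assume that $n\ge7$, $0<p\le\Gamma$, $\chi p/A\le\frac3{16}$, and
\begin{equation}\label{large}
M\ge C_*\Big(\frac{A^2\Gamma^2}{p^3}+\frac{\chi^2\Gamma^3}{p^2}\Big)\ln^2n.
\end{equation}
Then
\begin{equation}\label{law}
s+c_*W_n\le\mathcal R_n\le s+34\,W_n,\qquad W_n=\Big(\frac{\Gamma^2\ln^2n}{MA}\Big)^{1/3}.
\end{equation}
The lower bound is achieved on a binary tree by continuous inputs that are constant after a finite time. From that time on all speeds are periodic, and the mean speed of the root is at most $\w^*-s-c_*W_n$.
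\end{theorem}

\begin{proof}[Proof of the upper bound]
Apply Theorem~\ref{th:upper} with $a=2\Gamma/M$ and $\nu=0$. We have $L\le\ln(36n)\le3\ln n$ and $\sqrt{1-4\chi b}\ge\frac12$. Hence $r_0\le s+10\cdot36^{1/3}W_n\le s+34W_n$. Moreover $\chi s\le\frac14$, and \eqref{large} gives $W_n\le C_*^{-1/3}b$. Thus $\chi r_0<\frac12$ for $C_*\ge34^3$.
\end{proof}

The lower bound is proved in the next three subsections. There, $C$ denotes an absolute constant that may change from line to line.

\subsection{A Binary Tree with an Exact Pendulum Mode}
Let $K\ge2$ be the largest integer with $2^{K+1}-1\le n$, so that $K\asymp\ln n$. Take the complete binary tree with leaves at level $0$ and root at level $K$. Define
\[
k_0=\frac{\sum_{k=0}^Kk2^{-k}}{\sum_{k=0}^K2^{-k}}\in[\tfrac12,1),\qquad c_k=k-k_0,\qquad
\alpha_k=\frac1K\sum_{j=k+1}^K2^{k-j}c_j,\qquad q_k=\frac{k+1}K.
\]
Then $\alpha_{-1}=\alpha_K=0$, and
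\begin{equation}\label{alpha}
2\alpha_{k-1}-\alpha_k=c_k/K\quad(0\le k\le K),\qquad q_k/4\le\alpha_k\le2q_k\quad(0\le k<K).
\end{equation}
The inequalities follow from $K\alpha_0=k_0$ and from $c_{k+1}/2\le K\alpha_k\le k+2$ for $1\le k<K$. Give each line between levels $k$ and $k+1$ the capacity $\Gamma\alpha_k/6$. A machine has at most three lines, so the capacity bound in \eqref{class} holds.

We apply the same input to all machines of a level, so that they move together. For a machine $i$ at level $k$ write $\theta_k=-\delta_i$, $y_k=-x_i$ and $u_k=-P_i/M$. Thus $y_k=\dot\theta_k$ is the frequency drop. With $g=\Gamma/(6M)$ and $H(y)=y(1-\chi y)$, the model becomes
\begin{equation}\label{level}
(1-\chi y_k)\dot y_k+\beta H(y_k)=u_k+g\alpha_k\sin(\theta_{k+1}-\theta_k)-2g\alpha_{k-1}\sin(\theta_k-\theta_{k-1}).
\end{equation}
The input constraint is $|u_k|\le\beta b$, and $H(s)=b$.

If $\chi=\beta=0$ and $u=0$, then by \eqref{alpha} the curve $\theta_k=c_k\varphi$ solves \eqref{level} whenever
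\begin{equation}\label{pend}
\ddot\varphi+(g/K)\sin\varphi=0.
\end{equation}
This mode will lead from equilibrium to a motion in which all lines slip.

\subsection{Periodic Motions with Equal Slips}
A line that slips at a high rate $\Delta$ carries little mean power. If neighboring lines slip at the same rate, however, their speed ripples interact and produce a mean term of order $g^2/\Delta^2$ in \eqref{level}. We show that this term can be prescribed at all levels $k\ge2$ at once. The mean over a period is denoted by $\av{\cdot}$.

\begin{proposition}\label{pr:periodic}
There are absolute constants $\epsilon_*\in(0,1)$ and $C_1$ with the following property. Let $\chi,\beta,\ell\ge0$, $g,\Delta>0$ and $y_*,\Lambda_2,\dots,\Lambda_K\in\R$. Put $\epsilon=g/\Delta^2$ and $\bar y_k=y_*+c_k\Delta$, and assume that
\begin{equation}\label{small}
\max\Big\{\epsilon,\ \frac\beta\Delta,\ \frac{\ell\Delta^2}{g^2}\Big\}\le\epsilon_*,\qquad
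|\Lambda_k|\le\frac{\ell k^2}{K^2}\ \ (k\ge2),\qquad \chi\big(\max_k|\bar y_k|+\Delta\big)\le\frac12.
\end{equation}
Then \eqref{level} has a solution in which each $y_k$ is $2\pi/\Delta$-periodic, $\av{y_k}=\bar y_k$ and $|y_k-\bar y_k|\le\Delta$. Its inputs are the constants
\begin{equation}\label{inputs}
u_k=\beta\av{H(y_k)}-\Lambda_k\quad(0\le k\le K),\qquad\text{where}\quad |\Lambda_0|,|\Lambda_1|\le C_1\Big(\frac{\ell}{K^2}+\epsilon^2\beta\Delta\Big).
\end{equation}
The curve $\theta$ depends continuously on the parameters, in $C^2$ on bounded time intervals. For $\chi=\beta=\ell=y_*=0$ it is $\theta_k=c_k\varphi$, where $\varphi$ is the rotating solution of \eqref{pend} with $\varphi(0)=0$ and mean speed $\Delta$.
\end{proposition}

\begin{proof}
\emph{Step 1: the equations.} The unknowns are phases $\psi_1,\dots,\psi_{K-1}$ and $2\pi$-periodic functions $Y_0,\dots,Y_K$ of mean zero. Set $\psi_0=\psi_K=0$ and $\rho_k=\sum_{j\le k}\psi_j$, and look for
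\[
\theta_k(t)=\bar y_kt+\sum_{j<k}\rho_j+\epsilon Y_k(\Delta t+\rho_k).
\]
At level $k$ use the variable $\tau=\Delta t+\rho_k$. Then $\sin(\theta_{k+1}-\theta_k)=S_k(\tau)$, where
\[
S_k(\tau)=\sin\big(\tau+\epsilon R_k(\tau)\big),\qquad R_k(\tau)=Y_{k+1}(\tau+\psi_{k+1})-Y_k(\tau).
\]
Put $\bar\mu_k=1-\chi\bar y_k\in[\frac12,\frac32]$, $\epsilon_1=\beta/\Delta$ and $\epsilon_2=\chi\Delta\epsilon$. Note that $\epsilon_1,\epsilon_2\le\epsilon_*$. Dividing \eqref{level} by $g$ gives
\begin{gather}
\big(\bar\mu_kY_k'-\tfrac{\epsilon_2}2(Y_k')^2\big)'=T_k+\frac{u_k-\beta H(\bar y_k)}g,\label{scaled}\\
T_k=\alpha_kS_k-2\alpha_{k-1}S_{k-1}(\cdot-\psi_k)-\epsilon_1\big((2\bar\mu_k-1)Y_k'-\epsilon_2(Y_k')^2\big).\notag
\end{gather}
Terms with the factor $\alpha_{-1}$ or $\alpha_K$ are absent. We choose the constant $u_k$ so that the right-hand side of \eqref{scaled} has mean zero.

Let $I$ be the operator that subtracts the mean of a periodic function and then takes the primitive of mean zero. It is bounded from $C^0$ to $C^1$. Equation \eqref{scaled} is equivalent to
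\begin{equation}\label{osc}
Y_k=\bar\mu_k^{-1}\big(I^2T_k+\tfrac{\epsilon_2}2I[(Y_k')^2]\big).
\end{equation}
We also prescribe the mean line flows:
\begin{equation}\label{mean}
\frac{\alpha_k\av{S_k}}\epsilon=f_k:=-\frac1{g\epsilon}\sum_{j=k+1}^K2^{k-j}\Lambda_j,\qquad 1\le k\le K-1.
\end{equation}
These conditions imply
\begin{equation}\label{Lambda}
g\big(\alpha_k\av{S_k}-2\alpha_{k-1}\av{S_{k-1}}\big)=\Lambda_k
\end{equation}
for $2\le k\le K$. For $k=0,1$ we take \eqref{Lambda} as the definition of $\Lambda_k$. Since $k+i\le(k+1)i$ for $i\ge1$ and $\sum_{i\ge1}i^22^{-i}=6$, we have $|f_k|\le6\epsilon_*q_k^2$.

\emph{Step 2: the leading terms.} Write $Y_k=Y_k^0+v_k$, and define $z_k$, by
\[
Y_k^0(\tau)=-\frac{\alpha_k\sin\tau-2\alpha_{k-1}\sin(\tau-\psi_k)}{\bar\mu_k},\qquad
z_k=\frac{\alpha_{k-1}\alpha_k}{2\bar\mu_k}\sin\psi_k .
\]
Thus $z_0=z_K=0$. Since $\av{\sin(\tau+\psi)\cos\tau}=\frac12\sin\psi$, we have
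\begin{equation}\label{lead}
\alpha_k\big\langle\big(Y^0_{k+1}(\tau+\psi_{k+1})-Y_k^0(\tau)\big)\cos\tau\big\rangle=2z_k-z_{k+1}.
\end{equation}
Take $(v,z)$ as the unknowns, in the complete metric space
\[
\mathcal B=\Big\{(v,z):\ \|v\|:=\max_k\frac{\|v_k\|_{C^1}}{q_k}\le1,\quad \|z\|:=\max_k\frac{|z_k|}{q_k^2}\le\frac1{200}\Big\},
\]
where the $v_k$ are periodic with mean zero and distances are measured in $\|v\|+\|z\|$. For $1\le k<K$, \eqref{alpha} gives $\alpha_{k-1}\alpha_k\ge q_k^2/32$. Hence
\[
\psi_k=\arcsin\frac{2\bar\mu_kz_k}{\alpha_{k-1}\alpha_k}
\]
has an argument of modulus below $\frac12$, and is $C$-Lipschitz on $\mathcal B$.

Let $G_k(v,z)$ be the right-hand side of \eqref{osc} minus $Y_k^0$. It is obtained from that right-hand side by replacing each $S_j$ with $S_j-\sin$. Define also
\[
E_k(v,z)=\alpha_k\big\langle\big(G_{k+1}(\tau+\psi_{k+1})-G_k(\tau)\big)\cos\tau\big\rangle
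+\frac{\alpha_k}\epsilon\big\langle S_k-\sin\tau-\epsilon R_k\cos\tau\big\rangle .
\]
By \eqref{lead}, equations \eqref{osc} and \eqref{mean} together are equivalent to $v=G$ and $2z_k-z_{k+1}=f_k-E_k$. That is,
\begin{equation}\label{fixed}
(v,z)=\big(G(v,z),\,B(f-E(v,z))\big),\qquad (Bf)_k=\sum_{j=k}^{K-1}2^{k-j-1}f_j .
\end{equation}

\emph{Step 3: contraction, uniformly in $K$.} We use $q_k\le\frac32$, $q_k\le q_{k+1}\le2q_k$, and the translation estimate
\[
\|F(\cdot+\psi)-F(\cdot+\tilde\psi)\|_{C^0}\le\|F\|_{C^1}|\psi-\tilde\psi|.
\]
On $\mathcal B$, the map $Y_k/q_k$ is bounded by $C$ and is $C$-Lipschitz, with values in $C^1$. Hence $R_k/q_k$ and $(S_k-\sin)/(\epsilon q_k)$ are bounded by $C$ in $C^1$ and are $C$-Lipschitz with values in $C^0$. The same is true of their translates by $-\psi_{k+1}$. Every term of $G_k$ thus carries a factor $\epsilon$, $\epsilon_1$ or $\epsilon_2$, and $I$ restores one derivative. It follows that both the norm and the Lipschitz constant of $G$ are at most $C\epsilon_*$.

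By this and the translation estimate, the first term of $E_k$ has size and Lipschitz constant at most $C\epsilon_*q_k^2$. The same holds for the second term. Indeed, $\epsilon^{-1}(\sin(\tau+\epsilon R)-\sin\tau-\epsilon R\cos\tau)$ is bounded by $\epsilon R^2/2$, and its derivative in $R$ is bounded by $\epsilon|R|$. Finally, $q_{k+i}\le(1+i)q_k$, so in the norm used for $z$,
\[
\|B\|\le\sum_{i\ge0}2^{-i-1}(1+i)^2=6.
\]
For a sufficiently small absolute $\epsilon_*$, the map in \eqref{fixed} is therefore a contraction of $\mathcal B$ into itself. Its unique fixed point depends continuously on the parameters.

After decreasing $\epsilon_*$ if necessary, the fixed point satisfies
\begin{equation}\label{ripple}
|y_k-\bar y_k|=\epsilon\Delta|Y_k'|\le C\epsilon\Delta\le\Delta .
\end{equation}
By \eqref{osc}, the function $\bar\mu_kY_k'-\frac{\epsilon_2}2(Y_k')^2$ is $C^1$. Its derivative with respect to $Y_k'$ is $1-\chi y_k\ge\frac12$. So $Y_k$ is $C^2$, and $\theta$ solves \eqref{level}. Continuous dependence in $C^2$ now follows from that equation.

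\emph{Step 4: the inputs.} Averaging \eqref{level} and using \eqref{Lambda} gives the formula for $u_k$. By telescoping, $\sum_k2^{-k}\Lambda_k=0$. Next multiply \eqref{level} by $2^{-k}y_k$, sum over $k$, and average. The inertial terms are derivatives of periodic functions. The line terms add up to the derivative of $g\sum_k2^{-k}\alpha_k\cos(\theta_{k+1}-\theta_k)$, which is also periodic. Hence $\sum_k2^{-k}(\beta\av{y_kH(y_k)}-u_k\bar y_k)=0$, that is,
\[
\Delta\sum_k2^{-k}k\Lambda_k=-\beta\sum_k2^{-k}\big\langle(y_k-\bar y_k)\big(H(y_k)-H(\bar y_k)\big)\big\rangle .
\]
Here $|H'|\le2$, so \eqref{ripple} yields $|\sum_k2^{-k}k\Lambda_k|\le C\epsilon^2\beta\Delta$. Also $\sum_{k\ge2}2^{-k}k|\Lambda_k|\le C\ell/K^2$. This bounds $\Lambda_1$ as in \eqref{inputs}, and the telescoping identity then bounds $\Lambda_0$.

\emph{Step 5: the pendulum.} Let $\chi=\beta=\ell=y_*=0$. The rotating solution in the statement has the form $\varphi=\Delta t+\epsilon\xi(\Delta t)/K$, with $\xi$ odd and $2\pi$-periodic. By \eqref{pend}, $\xi=-I^2\sin(\tau+\epsilon\xi/K)$. Hence $\xi$ is bounded by $C$, and then $\|\xi-\sin\|_{C^1}\le C\epsilon$. The choice $\psi=0$, $Y_k=c_k\xi/K$ solves \eqref{osc} and \eqref{mean}. Since $Y_k^0=(c_k/K)\sin\tau$ and $|c_k|/K\le q_k$, it lies in $\mathcal B$ for small $\epsilon_*$. By uniqueness it is the fixed point.
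\end{proof}

\subsection{Steering from the Synchronous Equilibrium}
Any $C^2$ curve $\theta(t)$, $t\ge0$, determines continuous inputs through \eqref{level}. Call the curve \emph{admissible} if $\chi y_k<1$ and $|u_k|<\beta b$ at all times. Call it \emph{closed} if $(\theta,\dot\theta,\ddot\theta)$ is periodic up to the symmetries of \eqref{level}, namely a common rotation and multiples of $2\pi$ in the angles. The next lemma is an elementary instance of steering along recurrent motions, as in \cite{Lobry}.

\begin{lemma}\label{le:steer}
Let $\theta^\sigma$, $0\le\sigma\le1$, be admissible curves that depend continuously on $\sigma$ in $C^2([0,1])$ and are closed for all but finitely many $\sigma$. Then some admissible curve starts in the initial state of $\theta^0$ and, after a finite time, coincides with $\theta^1$ up to a time shift and a symmetry.
\end{lemma}

\begin{proof}
Fix a smooth $\zeta:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. By compactness, the admissibility inequalities hold with a uniform margin for $(\sigma,t)\in[0,1]^2$. Hence $(1-\zeta)\theta^\sigma+\zeta\theta^{\sigma'}$ is admissible on $[0,1]$ whenever $|\sigma-\sigma'|$ is below some fixed positive number. Choose a partition of $[0,1]$ with smaller steps, whose interior points give closed curves. Pass from one curve to the next by this interpolation. Then follow the new curve until it returns to its initial state up to a symmetry, and repeat. After the last interpolation, follow $\theta^1$.
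\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:law}]
Fix an absolute $\eta>0$ with $\eta\le\min\{\epsilon_*,\frac18\}$ and $C_1\eta\le\frac1{16}$. Set
\[
\Delta_0=\sqrt{g/\eta},\qquad \Delta_1=\Big(\frac{g^2}{\beta K}\Big)^{1/3},\qquad
w=K\Delta_1=\Big(\frac{\Gamma^2K^2}{36MA}\Big)^{1/3}\asymp W_n .
\]
By \eqref{large}, the two ratios
\begin{equation}\label{ratios}
\frac wb\qquad\text{and}\qquad\frac{\chi K\Delta_0\,g}{\beta b}=\frac{\chi K\Gamma}{6p}\sqrt{\frac{\Gamma}{6\eta M}}
\end{equation}
are smaller than any given absolute constant once $C_*$ is large. Since $p\le\Gamma$, we may in particular assume that
\[
\frac g{\Delta_1^2}=\frac{\beta w}g\le\frac{6w}b\le\eta .
\]
This gives $\Delta_0\le\Delta_1$ and $\chi(s+2w)\le\frac12$. It also gives $\beta^2K^2/g=(\beta w/g)^3\le\eta^3$, and so $\beta/\Delta_0\le\eta^2$.

We join five families of curves, each starting where the previous one ends.
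\begin{enumerate}
\item Take $\theta_k=c_k\varphi$, where $\varphi$ solves \eqref{pend} with $\varphi(0)=0$. Increase $\dot\varphi(0)$ from zero until $\varphi$ rotates with mean speed $\Delta_0$.
\item Take the curves of Proposition~\ref{pr:periodic} with $\Delta=\Delta_0$ and $\ell=y_*=0$, and with $(\chi,\beta)$ replaced by $(\vartheta\chi,\vartheta\beta)$. Increase $\vartheta$ from $0$ to $1$.
\item Increase $\Delta$ from $\Delta_0$ to $\Delta_1$.
\item With $\Lambda_k=\ell k^2/K^2$ for $k\ge2$, increase $\ell$ from $0$ to $\eta\beta w$.
\item Increase $y_*$ from $0$ until $\bar y_K=s+\eta w/2$.
\end{enumerate}
Conditions \eqref{small} hold in families 2--5, by the estimates above and the identity $\beta w\Delta_1^2/g^2=1$. All the curves are closed except the one given by the separatrix of \eqref{pend}. It remains to check that they are admissible for the true values of $\chi$ and $\beta$. The inequality $\chi y_k<1$ follows from the speed bounds below and from \eqref{small}.

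In families 2--4 we have $|y_k|\le2K\Delta\le2w$. So the constants \eqref{inputs} are bounded by $C\beta w$. By \eqref{ratios}, this settles families 3 and 4.

In family 1 we have $\dot\varphi^2\le\Delta_0^2+4g/K\le4\Delta_0^2$, by conservation of the pendulum energy. Thus $|y_k|\le2K\Delta_0$ in both families 1 and 2. These curves solve \eqref{level} with parameters $(\vartheta\chi,\vartheta\beta)$ and inputs bounded by $C\beta w\le Cg$, where $\vartheta=0$ in family 1. Hence $|\dot y_k|\le Cg$. Inserting them into the true equation requires inputs with
\[
|u_k|\le C\beta w+\chi|y_k\dot y_k|\le C\beta w+C\chi K\Delta_0\,g<\beta b,
\]
again by \eqref{ratios}.

In family 5 we have $y_k\ge-2w$ and $\chi|y_k|\le\frac12$. Hence $H(y_k)\ge-3w$, and $u_k\ge-C\beta w>-\beta b$. For the upper constraint, note that $H$ is concave, $H'(s)\in[\frac12,1]$, and $\bar y_k-s\le\eta w/2-(K-k)\Delta_1$. Therefore
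\[
\av{H(y_k)}\le b+H'(s)(\bar y_k-s)\le b+\frac{\eta w}2-\frac w2\Big(1-\frac kK\Big).
\]
For $k\ge2$ we have $\Lambda_k/\beta=\eta wk^2/K^2\ge\eta w\big(1-2(1-k/K)\big)$. This gives
\[
\frac{u_k}\beta-b\le-\frac{\eta w}2-\Big(\frac12-2\eta\Big)w\Big(1-\frac kK\Big)<0 .
\]
For $k=0,1$ we have $1-k/K\ge\frac12$, and \eqref{inputs} gives $|\Lambda_k|/\beta\le2C_1\eta w\le w/8$. So
\[
\frac{u_k}\beta-b\le\frac w{16}-\frac w4+\frac w8<0 .
\]

Lemma~\ref{le:steer} now leads from the synchronous equilibrium to the last curve of family 5 in finite time. On that curve the inputs are constant, the speeds are periodic, and the mean frequency drop of the root is $s+\eta w/2$. Since $w\asymp W_n$, this completes the proof.
\end{proof}

\subsection{Required Inertia and Comparison of the Two Models}
Let $M_n(\varepsilon)$ be the infimum of all $M_0$ such that $\mathcal R_n\le s+\varepsilon$ for every $M\ge M_0$.

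\begin{corollary}
Fix $A,\Gamma,p$ with $0<p\le\Gamma$ and $\chi p/A\le\frac3{16}$. There is $\varepsilon_0>0$ such that, for all $0<\varepsilon\le\varepsilon_0$ and all $n\ge7$,
\[
\frac{c_*^3}2\,\frac{\Gamma^2\ln^2n}{A\varepsilon^3}\le M_n(\varepsilon)\le34^3\,\frac{\Gamma^2\ln^2n}{A\varepsilon^3}.
\]
\end{corollary}

\begin{proof}
For small $\varepsilon$, independently of $n$, the left-hand value of $M$ satisfies \eqref{large}. At that value $c_*W_n>\varepsilon$. At or above the right-hand value, $34W_n\le\varepsilon$. Now apply \eqref{law}.
\end{proof}

\begin{remark}
The two models have different values of $s$, as found in \cite{Source}. Under the hypotheses of Theorem~\ref{th:law}, the additional drop caused by the network has the same order in both. Moreover, the factor $\w_i/\w^*$, which the conventional model replaces by $1$, stays within $(s+34W_n)/\w^*$ of $1$ along the improved model. The assumption behind the conventional equation is thereby derived, with a quantified error. This does not say that individual trajectories of the two models stay close.
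\end{remark}

\section{Examples}
\subsection{Linearization Misses the Law}
Take two identical machines joined by a line of capacity $\Gamma$, with $P_2=-P_1$. After linearization, the transfer function from $P_1$ to $x_1$ is $z/(Mz^2+Az+2\Gamma)$. Let $P_1$ be a square wave of amplitude $p$ and frequency $\Omega=\sqrt{2\Gamma/M}$. In steady state, the first harmonic of $x_1$ has amplitude $4b/\pi$. The harmonic of order $m\ge3$ has amplitude at most $2p\Omega/(\pi\Gamma(m^2-1))$. So the drop predicted by the linear model tends to $4b/\pi$ as $M\to\infty$. For the nonlinear conventional model, Theorem~\ref{th:upper} bounds the drop by $b+O(M^{-1/3})$. The decay of the excess with inertia is therefore a nonlinear effect.

\subsection{A Large Sustained Drop under Constant Loads}
Outside the range \eqref{large}, the excess need not be small compared with $s$. Fix $n\ge7$, $A$ and $\Gamma$, and use the tree of Section IV. In Proposition~\ref{pr:periodic} choose
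\[
y_*=0,\qquad \ell=\beta\Delta K^2,\qquad \Lambda_k=\beta H(c_k\Delta)\quad(k\ge2).
\]
Suppose for the moment that \eqref{small} holds. For $k\ge2$ we then have $u_k=-\beta\chi\av{(y_k-\bar y_k)^2}$. Together with \eqref{inputs} for $k=0,1$, this gives $|u_k|\le C_2\beta\Delta$ at all levels, with $C_2$ absolute.

Set $\Delta=b/C_2$, so that $|P_i|\le p$, and choose $M$ such that $g=\epsilon_*\Delta^2$. Then
\[
\frac\beta\Delta=\frac{6\epsilon_*p}{C_2\Gamma},\qquad \frac{\ell\Delta^2}{g^2}=\frac{6K^2p}{\epsilon_*C_2\Gamma}.
\]
For small $p$ we also have $\chi(K+1)\Delta\le\frac12$ and $0\le\Lambda_k\le\beta k\Delta$ for $k\ge2$. So \eqref{small} does hold for all sufficiently small $p$. For these $p$ and this inertia, the tree has a periodic motion with \emph{constant} inputs in which the mean drop of the root is at least $(K-1)s/(2C_2)$. This is of order $s\ln n$, although no machine would settle more than $s$ away from nominal speed in isolation.

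\section{Conclusion and Future Work}
We have bounded the frequencies in lossless networks of improved and conventional swing equations without assuming synchronism. In the first scenario, an exponential storage function gave an explicit bound for heterogeneous machines and arbitrary initial angles. In the second, a stack of resonances on a binary tree showed that, for identical machines with constant voltages, moderate imbalances and large inertia, this bound has the right order jointly in inertia, damping, line capacity and network size.

The constants have not been optimized, and for moderate inertia the bound can be weaker than the one obtained by replacing each sine by $\pm1$. We have not shown that the periodic motions are stable, which the worst-case statement does not require. Other open questions are the order of $\mathcal R_n$ below the threshold \eqref{large}, the sharpness of the voltage term in Theorem~\ref{th:upper}, and the extension to load buses without inertia.

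\end{document}
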